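# How many Gaussians does input splitting need? A depth separation for uncertainty propagation through norm-bounded ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy input makes the prediction of a trained network random. Split&Merge methods estimate its law by splitting the Gaussian input into a mixture and sending each component through the whole network by moment matching. We determine how many components this requires when the splitting is chosen optimally.

We consider a standard Gaussian input in dimension $d$, exact moments, and scalar ReLU networks whose layers have spectral norms with product at most one. We ask for 2-Wasserstein error at most $\varepsilon$ on both the input and the output, with $\varepsilon$ below an absolute constant. With one hidden layer, the logarithm of the worst-case number of components is $\Theta(d\log(1+1/(d\varepsilon^2)))$. This is $O(\varepsilon^{-2})$ for every dimension and width. With two or more hidden layers, it is $\Theta(d\log(1/\varepsilon))$. The lower bounds concern the true error and allow arbitrary weights, means and covariances. The shallow upper bound comes from a new splitting criterion, and cannot be certified by local linearization.

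## 1. Introduction

Even when the weights of a network are fixed, measurement noise leaves its prediction uncertain. One would like to compute the law of this prediction with a guarantee on the error. A classical approach, going back to the Gaussian sum filters of Sorenson & Alspach (1971), replaces the input distribution by a mixture of narrower Gaussians. The image of each component is then replaced by the Gaussian with the same first two moments.

Monchot et al. (2023) apply this scheme to a whole network at once. Their method, WGMprop, splits along the direction of largest variance and stops according to a Wasserstein bound obtained by linearizing the network. They control the error in the limit of infinitely many splits, but not the number of components needed for a given accuracy. Since the directions, the splitting library and the stopping rule could all be changed, it is natural to ask what the best choices would achieve.

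We answer this question for scalar ReLU networks with spectral norm product at most one, standard Gaussian input and exact moments. Let $M_\ell(d,\varepsilon)$ be the worst-case number of components needed with $\ell$ hidden layers, when the input and output errors must both be at most $\varepsilon$. For all $d\ge1$ and all $\varepsilon$ below an absolute constant,

$$\log M_1(d,\varepsilon)\asymp d\log\Big(1+\frac1{d\varepsilon^2}\Big),\qquad \log M_\ell(d,\varepsilon)\asymp d\log\frac1\varepsilon\quad(\ell\ge2).$$

The dimension can therefore be removed from the component count for one hidden layer, but no splitting rule removes it for two.

The reason is that a network need not be nearly linear to have a nearly Gaussian output. In a shallow network, we show that all but $O(\varepsilon^{-2})$ directions can be left to a central limit effect. A second hidden layer can fold the resulting Gaussian variable, as in $x\mapsto\big|\|x\|-\sqrt d\big|$. To resolve the fold, a component must have a small radial variance, and this forces it to be narrow in most directions.

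Section 3 states the results, and Section 4 compares the new criterion with that of WGMprop. All proofs are in Appendix A.

## 2. Related Work: Gaussian splitting and normal approximation

**Propagation with Gaussians and mixtures.** Zhang & Shin (2021) split layer by layer with a Kullback–Leibler criterion. Monchot et al. (2023), whose framework we adopt, split only the input. Kulik & LeGrand (2024) select splitting directions from derivatives of the map. Figueiredo et al. (2025) obtain convergent Wasserstein bounds by quantizing the input. Kuang & Lin (2026) bound the error of a single moment-matched Gaussian for smooth activations and small input variance. These works give algorithms and upper bounds. We know of no earlier lower bound on the true output error that holds for every splitting rule.

**Normal approximation for a fixed function.** Second-order Poincaré inequalities (Chatterjee, 2009; Nourdin et al., 2009) deduce approximate normality from a small Hessian. They require second derivatives that a ReLU network lacks. For a fixed shallow network, Goldt et al. (2020) prove a central limit theorem against smooth test functions, assuming weakly correlated neurons. Our Proposition 3.1 is in $W_2$ and needs neither weak correlations nor a lower bound on the output variance. Its proof uses the martingale coupling of Eldan et al. (2020), together with a variance estimate that remains integrable in the presence of kinks.

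**Regularity lemmas and depth.** The closest analogue of our upper bound concerns quadratic forms. Once $O(\varepsilon^{-2})$ eigendirections are removed from a Gaussian quadratic form of unit variance, the rest is $O(\varepsilon)$-close to normal (Jones, 2026, Lemma 3.1; see also De & Servedio, 2014). A ReLU network has no such eigendecomposition. We replace it by a constrained version of the change of basis of Lewis (1978). Radial functions were used by Eldan & Shamir (2016) to separate depths in terms of width, which is a different resource from the one counted here.

## 3. Main Results

Section 3.1 defines the component count. Section 3.2 gives the splitting criterion for shallow networks, Section 3.3 the matching bounds, and Section 3.4 the resulting algorithm.

### 3.1. Framework

Let $\gamma=\mathcal N(0,I_d)$ and $\rho(t)=\max(t,0)$. Norms are Euclidean for vectors and spectral for matrices. The class $\mathcal F_\ell(d)$ consists of the networks $f:\mathbb R^d\to\mathbb R$ with $\ell$ hidden ReLU layers, of any widths and biases, whose weight matrices satisfy $\prod_{i=1}^{\ell+1}\|V_i\|\le1$. These networks are 1-Lipschitz.

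A *splitting* with $M$ components is a mixture $Q=\sum_{j=1}^Mw_jP_j$, where $P_j=\mathcal N(\mu_j,\Sigma_j)$. The covariances may be singular, and all parameters may depend on $f$ in any way. Moment matching replaces the image law $f_\#P$ by

$$G(f,P)=\mathcal N(\mathbb E_Pf,\operatorname{Var}_Pf).$$

The input and output errors are

$$e_{\rm in}(Q)=W_2(\gamma,Q),\qquad e_{\rm out}(f,Q)=W_2\Big(f_\#\gamma,\ \sum_jw_jG(f,P_j)\Big).$$

Let $M(f,\varepsilon)$ be the smallest number of components for which both errors are at most $\varepsilon$, and set

$$M_\ell(d,\varepsilon)=\sup_{f\in\mathcal F_\ell(d)}M(f,\varepsilon).$$

The condition on $e_{\rm in}$ says that $Q$ approximates the input. It corresponds to the first term of the WGMprop bound. Without it, one could simply place point masses at preimages of the output quantiles.

### 3.2. A curvature criterion for one hidden layer

Consider

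$$f(x)=a_0+\sum_{i=1}^na_i\,\rho(\langle v_i,x\rangle+b_i),\tag{1}$$

where the rows $v_i$ of the matrix $V$ are nonzero without loss of generality. For a symmetric matrix $A\succ0$, define

$$H(A)=\sum_{i=1}^n|a_i|\,\frac{Av_iv_i^\top A}{\|Av_i\|}.$$

**Proposition 3.1.** *For every network (1) and every $P=\mathcal N(\mu,A^2)$ with $A\succ0$,*

$$W_2\big(f_\#P,G(f,P)\big)\le\frac2{\sqrt\pi}\,\|H(A)\|.$$

Only the largest eigenvalue of $H(A)$ appears, so curvature spread over many directions is harmless. The next result shows that this eigenvalue can be made small by contracting few directions.

**Proposition 3.2.** *Suppose that $\|a\|\|V\|\le1$ in (1), where $a=(a_1,\dots,a_n)$, and let $\eta>0$. Let $A$ solve the convex program*

$$\min_{0\prec A\preceq I}\ \sum_i|a_i|\|Av_i\|-\eta\log\det A.\tag{2}$$

*Then $\|H(A)\|\le\eta$. Moreover, the eigenvalues $s_1,\dots,s_r$ of $A$ that are smaller than one satisfy $\sum_ks_k^{-2}\le\eta^{-2}$. In particular, $r\le\eta^{-2}$.*

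Appendix A.2 proves both propositions.

### 3.3. Theoretical guarantees

#### 3.3.1. Upper bounds

**Proposition 3.3.** *For all $d,\ell\ge1$ and $0<\varepsilon\le1$,*

$$M_1(d,\varepsilon)\le\frac9{\varepsilon^2}\Big(1+\frac6{d\varepsilon^2}\Big)^d\le\frac9{\varepsilon^2}\,e^{6/\varepsilon^2},\qquad M_\ell(d,\varepsilon)\le\frac9{\varepsilon^2}\Big(\frac3\varepsilon\Big)^{2d}.$$

This is also proved in Appendix A.2.

#### 3.3.2. Lower bounds

A lower bound must rule out cancellation between the errors of different components. For one hidden layer we use a convex network, for which all components err in the same direction against a suitable test function.

**Proposition 3.4.** *There is an absolute constant $c_1>0$ with the following property. Let $k\ge1$, $0<s\le1/40$ and $0<\varepsilon\le c_1s^9/\sqrt k$. Then some nonnegative $f\in\mathcal F_1(k)$, of width $O(k^2/\varepsilon^3)$, satisfies*

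$$M(f,\varepsilon)\ge(20s)^{-k}.$$

For two hidden layers, the lower bound even tolerates an input error that grows with the dimension.

**Proposition 3.5.** *There is an absolute constant $\varepsilon_1>0$ with the following property. For $d\ge10$ and $0<\varepsilon\le\varepsilon_1$, there is a nonnegative $f\in\mathcal F_2(d)$, with hidden widths $O(d^2/\varepsilon^2)$ and $2$, such that every splitting with*

$$e_{\rm in}(Q)\le\sqrt{\varepsilon d}\qquad\text{and}\qquad e_{\rm out}(f,Q)\le\varepsilon$$

*has at least $\varepsilon^{-d/10}$ components.*

These are proved in Appendices A.3–A.5. Appendix A.6 combines them with the upper bounds as follows.

**Corollary 3.6 (main result).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $d\ge1$, $0<\varepsilon\le\varepsilon_0$ and $\ell\ge2$,*

$$c\,d\log\Big(1+\frac1{d\varepsilon^2}\Big)\le\log M_1(d,\varepsilon)\le C\,d\log\Big(1+\frac1{d\varepsilon^2}\Big),$$

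$$c\,d\log\frac1\varepsilon\le\log M_\ell(d,\varepsilon)\le C\,d\log\frac1\varepsilon.$$

*In particular, $M_1(d,\varepsilon)=\exp(\Theta(\varepsilon^{-2}))$ whenever $d\ge\varepsilon^{-2}$.*

### 3.4. Practical implementation

**Algorithm 1.** *Input:* a network $f\in\mathcal F_1(d)$ and an accuracy $\varepsilon\le1$.

1. **Directions.** Solve (2) with $\eta=\sqrt\pi\,\varepsilon/4$.
2. **Splitting.** Draw $M=\lceil8\varepsilon^{-2}\det A^{-2}\rceil$ independent centres $\mu_j\sim\mathcal N(0,I-A^2)$.
3. **Propagation.** Return $M^{-1}\sum_jG(f,\mathcal N(\mu_j,A^2))$.

The proof of Proposition 3.3 shows that both errors have expectation at most $\varepsilon$. The moments in step 3 have analytical formulas (Monchot et al., 2023, Appendix C; Kuang & Lin, 2026).

For a vector output, the coefficients $a_i$ are vectors. If $(\sum_i\|a_i\|^2)^{1/2}\|V\|\le1$, use $\|a_i\|$ in place of $|a_i|$ in (2). Since $|\langle\theta,a_i\rangle|\le\|a_i\|$ for unit vectors $\theta$, a single splitting then serves all the marginals $\langle\theta,f\rangle$.

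## 4. Worked Example: a sum of ReLUs

Consider the 1-Lipschitz shallow network

$$f(x)=d^{-1/2}\sum_{i=1}^d\big(\rho(x_i)+\rho(-x_i)\big).$$

Here $H(I)=2d^{-1/2}I$. By Proposition 3.1, the unsplit input already has output error at most $4/\sqrt{\pi d}$. A criterion based on linearization cannot detect this.

**Proposition 4.1.** *For this $f$, let $Q$ be any splitting with $M$ components, and let $\bar f_j$ be affine functions with $\bar f_j(\mu_j)=f(\mu_j)$. Then*

$$e_{\rm in}(Q)+\sum_jw_j\|f-\bar f_j\|_{L^2(P_j)}\ \ge\ \sqrt{\frac d{2\pi}}-\sqrt{\frac{\log M}2}.$$

The proof is in Appendix A.6. The left side is at most the criterion $B_s$ of Monchot et al. (2023, Proposition 3.3 and Lemma D.2). Reaching $B_s\le1$ thus takes at least $\exp((1-o(1))d/\pi)$ components, whatever the splitting directions, although a single component has error $O(d^{-1/2})$.

## 5. Limitations

The results concern exact moment matching through the whole network, without a merging step. The lower bounds do not cover schemes that split again at hidden layers or use non-Gaussian output components. They are also no obstacle to Monte Carlo sampling.

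The bounds are worst-case and their constants are not optimized, so they do not predict the cost at the accuracies used in practice. They are compatible with good performance for noise of low effective dimension. The normalization is by the product of spectral norms, which can be much larger than the Lipschitz constant. For vector outputs we control the marginals only. We report no numerical experiments.

## 6. Conclusion

For scalar, norm-bounded ReLU networks with Gaussian input, we have determined the cost of input splitting up to constants in the exponent. With one hidden layer, replacing linearization by a test of normality makes the component count independent of the dimension, and the resulting rate is optimal. From two hidden layers on, the best splitting rule improves on shrinking all directions equally by at most a constant factor in the worst-case exponent.

## References

Chatterjee, S. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 143, 2009.

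De, A. and Servedio, R. A. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

Ehrhard, A. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53, 1983.

Eldan, R., Mikulincer, D., and Zhai, A. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 48, 2020.

Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. *COLT*, 2016.

Figiel, T., Lindenstrauss, J., and Milman, V. D. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 139, 1977.

Figueiredo, E., Adams, S., Mohajerin Esfahani, P., and Laurenti, L. Efficient uncertainty propagation with guarantees in Wasserstein distance. arXiv:2506.08689, 2025.

Goldt, S., Loureiro, B., Reeves, G., Krzakala, F., Mézard, M., and Zdeborová, L. The Gaussian equivalence of generative models for learning with shallow neural networks. arXiv:2006.14709, 2020.

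Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Jones, C. Regularity lemma for Gaussian polynomials. arXiv:2610.16180, 2026.

Karlin, S. and Novikoff, A. Generalized convex inequalities. *Pacific J. Math.*, 13, 1963.

Kuang, S. and Lin, X. Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307, 2026.

Kulik, J. and LeGrand, K. A. Nonlinearity and uncertainty informed moment-matching Gaussian mixture splitting. arXiv:2412.00343, 2024.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 1978.

Monchot, P., Coquelin, L., Petit, S. J., Marmin, S., Le Pennec, E., and Fischer, N. Input uncertainty propagation through trained neural networks. *ICML*, 2023.

Nourdin, I., Peccati, G., and Reinert, G. Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.*, 257, 2009.

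Sorenson, H. W. and Alspach, D. L. Recursive Bayesian estimation using Gaussian sums. *Automatica*, 7, 1971.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

Valettas, P. On the tightness of Gaussian concentration for convex functions. *J. Anal. Math.*, 139, 2019.

Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21, 1975.

Zhang, B. and Shin, Y. C. An adaptive Gaussian mixture method for nonlinear uncertainty propagation in neural networks. *Neurocomputing*, 458, 2021.

## A. Mathematical proofs

### A.1. Notations and standard facts

Write $\|g\|_{P,p}$ for the $L^p(P)$ norm, and $\|g\|_P$ when $p=2$. Let $X\sim\gamma$, and let $\phi,\Phi$ be the standard normal density and distribution function. We use three classical results.

- **Transport inequality** (Talagrand, 1996). We have $W_2^2(Q,\gamma)\le2\,\mathrm{KL}(Q\|\gamma)$, and hence $W_2^2(Q,\gamma)\le2\chi^2(Q\|\gamma)$.
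- **Hypercontractivity** (Janson, 1997, Chapter 5). If $P$ is Gaussian and $q$ is a polynomial of degree at most two, then $\|q\|_{P,4}\le3\|q\|_P$. By Hölder's inequality, $\|q\|_P\le9\|q\|_{P,1}$.
- **Ehrhard's inequality** (Ehrhard, 1983). For convex sets $K,K'$ of positive measure and $0<\lambda<1$,
$$\Phi^{-1}\big(\gamma(\lambda K+(1-\lambda)K')\big)\ge\lambda\Phi^{-1}(\gamma(K))+(1-\lambda)\Phi^{-1}(\gamma(K')).$$

The triangle inequality and a componentwise coupling give

$$e_{\rm out}(f,Q)\le\operatorname{Lip}(f)\,e_{\rm in}(Q)+\Big(\sum_jw_jW_2^2\big(f_\#P_j,G(f,P_j)\big)\Big)^{1/2}.\tag{3}$$

Since $W_2^2(\mathcal N(m,\sigma^2),\mathcal N(m',\sigma'^2))=(m-m')^2+(\sigma-\sigma')^2$, we have

$$W_2\big(G(f,P),G(g,P)\big)\le\|f-g\|_P.\tag{4}$$

Consequently,

$$|e_{\rm out}(f,Q)-e_{\rm out}(g,Q)|\le\|f-g\|_\gamma+\|f-g\|_Q.\tag{5}$$

Finally, $e_{\rm out}(\alpha f+\beta,Q)=|\alpha|\,e_{\rm out}(f,Q)$ for constants $\alpha,\beta$.

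### A.2. The criterion and the upper bounds

*Proof of Proposition 3.1.* Put $u_i=Av_i/\|Av_i\|$ and $\alpha_i=a_i\|Av_i\|$. For suitable $\beta_i$,

$$F(z):=f(\mu+Az)=a_0+\sum_i\alpha_i\,\rho(\langle u_i,z\rangle+\beta_i),\qquad H(A)=\sum_i|\alpha_i|u_iu_i^\top.$$

Let $\eta=\|H(A)\|$. Let $B$ be a Brownian motion in $\mathbb R^d$, and let $\mathbb E_s$ denote conditioning on its past up to time $s$. For $t<1$, set

$$F_t(z)=\mathbb EF(z+B_{1-t}),\qquad\xi_t=\nabla F_t(B_t),\qquad R_t=\|\xi_t\|^2.$$

Itô's formula gives $F(B_1)=\mathbb EF(B_1)+\int_0^1\langle\xi_t,dB_t\rangle$.

*Coupling.* Let $\theta_t=\xi_t/\|\xi_t\|$, taken to be a fixed unit vector when $\xi_t=0$. By Lévy's characterization, $\int\langle\theta_t,dB_t\rangle$ is a Brownian motion. Hence

$$\mathbb EF(B_1)+\int_0^1\sqrt{\mathbb ER_t}\,\langle\theta_t,dB_t\rangle$$

has law $G(f,P)$. Itô's isometry and the inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ yield

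$$W_2^2\big(f_\#P,G(f,P)\big)\le\int_0^1\mathbb E\big(\sqrt{R_t}-\sqrt{\mathbb ER_t}\big)^2dt\le\int_0^1\frac{\operatorname{Var}R_t}{\mathbb ER_t}\,dt,\tag{6}$$

with the convention $0/0=0$.

*Variance estimate.* Let $\phi_v$ be the density of $\mathcal N(0,v)$. Then

$$\nabla^2F_t(z)=\sum_i\alpha_i\,\phi_{1-t}(\langle u_i,z\rangle+\beta_i)\,u_iu_i^\top.$$

Fix $s<t<1$ and put $\kappa_i=\phi_{1-t}(\langle u_i,B_t\rangle+\beta_i)$. We have

$$\kappa_i\le\frac1{\sqrt{2\pi(1-t)}},\qquad\mathbb E_s\kappa_i=\phi_{1-s}(\langle u_i,B_s\rangle+\beta_i)\le\frac1{\sqrt{2\pi(1-s)}}.$$

For any unit vector $e$, apply Cauchy–Schwarz jointly to the sum over $i$ and the conditional expectation:

$$\begin{aligned}\big\langle e,\mathbb E_s[\nabla^2F_t(B_t)\xi_t]\big\rangle^2&\le\mathbb E_s\Big[\sum_i|\alpha_i|\kappa_i\langle u_i,e\rangle^2\Big]\ \mathbb E_s\Big[\sum_i|\alpha_i|\kappa_i\langle u_i,\xi_t\rangle^2\Big]\\&\le\frac{\eta^2\,\mathbb E_sR_t}{2\pi\sqrt{(1-s)(1-t)}}.\end{aligned}$$

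The function $\|\nabla F_t\|^2$ has the bounded gradient $2\nabla^2F_t\nabla F_t$. Its martingale representation therefore gives

$$\operatorname{Var}R_t=4\int_0^t\mathbb E\big\|\mathbb E_s[\nabla^2F_t(B_t)\xi_t]\big\|^2ds\le\frac{4\eta^2}\pi\Big(\frac1{\sqrt{1-t}}-1\Big)\mathbb ER_t.$$

The factor in parentheses integrates to one over $[0,1]$. Inserting this in (6) proves the claim. □

*Proof of Proposition 3.2.* The objective is convex and differentiable on $\{A\succ0\}$. On the feasible set it tends to infinity as $A$ becomes singular, so a minimizer exists. Put

$$S=\sum_i|a_i|\,v_iv_i^\top/\|Av_i\|.$$

The program is strictly feasible. The Karush–Kuhn–Tucker conditions thus provide $\Lambda\succeq0$ with

$$\tfrac12(SA+AS)=\eta A^{-1}-\Lambda,\qquad\Lambda A=A\Lambda=\Lambda.$$

The map $Y\mapsto YA+AY$ is injective, and $\eta A^{-2}-\Lambda$ satisfies the same equation as $S$. Therefore $S=\eta A^{-2}-\Lambda$, and

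$$0\preceq H(A)=ASA=\eta I-\Lambda\preceq\eta I.$$

Let $e_1,\dots,e_r$ be orthonormal eigenvectors of $A$ for $s_1,\dots,s_r$. Since $\Lambda e_k=\Lambda Ae_k=s_k\Lambda e_k$, we have $\Lambda e_k=0$. With $u_i=Av_i/\|Av_i\|$, it follows that

$$\eta=e_k^\top H(A)e_k=s_k\sum_i|a_i|\langle v_i,e_k\rangle\langle u_i,e_k\rangle\le s_k\|V\|\Big(\sum_ia_i^2\langle u_i,e_k\rangle^2\Big)^{1/2}.$$

Divide by $s_k$, square, and sum over $k$. As $\sum_k\langle u_i,e_k\rangle^2\le1$, we obtain $\eta^2\sum_ks_k^{-2}\le\|V\|^2\|a\|^2\le1$. □

The next lemma is a second-moment form of the soft-covering argument of Wyner (1975).

**Lemma A.1.** *Let $0\prec A\preceq I$, and let $\mu_1,\dots,\mu_M$ be independent with law $\mathcal N(0,I-A^2)$. Then $Q=M^{-1}\sum_j\mathcal N(\mu_j,A^2)$ satisfies $\mathbb E\,e_{\rm in}(Q)^2\le2\det A^{-2}/M$.*

*Proof.* Let $D_\mu$ be the density of $\mathcal N(\mu,A^2)$ with respect to $\gamma$. We have $\mathbb E_\mu D_\mu=1$, so independence gives

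$$\mathbb E\chi^2(Q\|\gamma)=M^{-1}\big(\mathbb E_\mu\|D_\mu\|_\gamma^2-1\big).$$

The squared norm factorizes in an eigenbasis of $A$. A coordinate with eigenvalue $s$ and mean $m$ contributes $(s\sqrt{2-s^2})^{-1}\exp(m^2/(2-s^2))$. Its expectation over $m\sim\mathcal N(0,1-s^2)$ is $s^{-2}$. Conclude by the transport inequality. □

*Proof of Proposition 3.3.* By Lemma A.1, for any $0\prec A\preceq I$ there is a splitting with common covariance $A^2$, input error at most $\varepsilon/2$, and

$$M=\lceil8\varepsilon^{-2}\det A^{-2}\rceil\le9\varepsilon^{-2}\det A^{-2}.$$

By (3), it remains to make each $W_2(f_\#P_j,G(f,P_j))$ at most $\varepsilon/2$.

For $\ell=1$, Propositions 3.1 and 3.2 achieve this with $\eta=\sqrt\pi\varepsilon/4$. The arithmetic–geometric mean inequality, with $d-r$ additional factors equal to one, gives

$$\det A^{-2}\le\prod_{k\le r}(1+s_k^{-2})\le\Big(1+\frac1{d\eta^2}\Big)^d\le\Big(1+\frac6{d\varepsilon^2}\Big)^d.$$

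For general $\ell$, take $A=(\varepsilon/3)I$. The Gaussian Poincaré inequality gives $\operatorname{Var}_{P_j}f\le\varepsilon^2/9$. An independent coupling then bounds each distance by $\sqrt2\,\varepsilon/3<\varepsilon/2$. □

### A.3. Two lemmas for the lower bounds

**Lemma A.2.** *Let $p,s>0$. Suppose that the components with $\operatorname{Tr}\Sigma_j\le s^2d$ have total weight at least $p$, and that $e_{\rm in}(Q)^2\le ps^2d$. Then $M\ge\frac p2(5s)^{-d}$.*

*Proof.* Let $J$ index these components. We may increase $p$ to their total weight. Couple $X$ optimally with $\hat X\sim Q$, and let $\iota$ be the component label of $\hat X$. Then

$$\mathbb E\big[\|X-\mu_\iota\|^2\mathbf 1_{\iota\in J}\big]\le2e_{\rm in}(Q)^2+2ps^2d\le4ps^2d.$$

By Markov's inequality, the balls of radius $s\sqrt{8d}$ centred at the $\mu_j$, $j\in J$, cover $\gamma$-mass at least $p/2$.

The indicator of one such ball is at most $\exp(d/2-\|x-\mu_j\|^2/(16s^2))$, and the density of $\gamma$ is at most $(2\pi)^{-d/2}$. Each ball therefore has mass at most $(\sqrt{8e}\,s)^d\le(5s)^d$. □

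We also need the classical embedding of $\ell_2$ into $\ell_1$ (Figiel et al., 1977), with control of the weights.

**Lemma A.3.** *For $D\ge1$ and $0<\beta<1$, there is a nonnegative function $N$ such that $N/16\in\mathcal F_1(D)$, with width $O(D/\beta^2)$, and $\big|N(z)-\|z\|\big|\le\beta\|z\|$ for all $z$.*

*Proof.* Let $n=\lceil256D/\beta^2\rceil$, and let $\Gamma$ be an $n\times D$ standard Gaussian matrix with rows $g_i$. Set

$$N(z)=\sqrt{\pi/2}\;n^{-1}\sum_i|\langle g_i,z\rangle|.$$

Symmetrization and contraction (Ledoux & Talagrand, 1991), each costing a factor of two, give

$$\mathbb E\sup_{\|z\|=1}|N(z)-1|\le4\sqrt{\pi/2}\ \mathbb E\Big\|n^{-1}\sum_ig_i\Big\|\le4\sqrt{\frac{\pi D}{2n}}\le\frac\beta3.$$

We also have the standard bound $\mathbb E\|\Gamma\|\le\sqrt n+\sqrt D\le2\sqrt n$. By Markov's inequality, some realization has supremum at most $\beta$ and $\|\Gamma\|\le6\sqrt n$.

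Write $|t|=\rho(t)+\rho(-t)$. The first layer then has norm at most $6\sqrt{2n}$ and the output layer has norm $\sqrt{\pi/n}$. Their product is less than 16. □

### A.4. Lower bound for one hidden layer

Define $h$ by $h(0)=h'(0)=0$ and $h''=\arctan$. Then $h'''(y)=1/(1+y^2)>0$ and $|h'(y)|\le2|y|$. In particular, $|h(y)-h(y')|\le|y-y'|(|y|+|y'|)$. For real random variables $U,U'$, this implies

$$|\mathbb Eh(U)-\mathbb Eh(U')|\le W_2(U,U')\big(\|U\|_{L^2}+\|U'\|_{L^2}\big).\tag{7}$$

We measure the signed error of moment matching by

$$\Delta(g,P)=\mathbb E_P\,h(g)-\int h\,dG(g,P).$$

The first lemma combines the convex rearrangement given by Ehrhard's inequality (see Valettas, 2019) with the crossing argument of Karlin & Novikoff (1963).

**Lemma A.4.** *If $g$ is convex and Lipschitz and $P$ is Gaussian, then $\Delta(g,P)\ge0$.*

*Proof.* After composing $g$ with an affine map, we may assume that $P$ is standard. We may also assume that $\sigma^2=\operatorname{Var}_Pg>0$. Put

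$$T(z)=\inf\{y:P(g\le y)\ge\Phi(z)\},\qquad L(z)=\mathbb E_Pg+\sigma z.$$

For $Z\sim\mathcal N(0,1)$, the variables $T(Z)$ and $L(Z)$ have laws $g_\#P$ and $G(g,P)$. Their first two moments agree.

The function $T$ is nondecreasing. By convexity of $g$,

$$\{g\le\lambda T(z)+(1-\lambda)T(z')\}\supseteq\lambda\{g\le T(z)\}+(1-\lambda)\{g\le T(z')\}.$$

By Ehrhard's inequality, the right side has measure at least $\Phi(\lambda z+(1-\lambda)z')$. Hence $T$ is convex.

Assume $T\ne L$. Since the means agree, $\{T<L\}$ is a nonempty proper open interval. Suppose it is a half-line with endpoint $z_0$, and let $y_0=T(z_0)=L(z_0)$. Then

$$(T-y_0)^2-(L-y_0)^2=(T-L)(T+L-2y_0)$$

has constant sign and is nonzero on that half-line. This contradicts the equality of moments.

Thus $\{T<L\}=(z_1,z_2)$ is bounded. Let $y_i=T(z_i)=L(z_i)$. Subtract a quadratic polynomial from $h$ to obtain $\tilde h$ with $\tilde h'(y_1)=\tilde h'(y_2)=0$. This does not change $\Delta$. Since $\tilde h'$ is convex, $\tilde h$ is nonincreasing on $[y_1,y_2]$ and nondecreasing on either side of it. Moreover:

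- for $z\le z_1$, we have $L\le T\le y_1$;
- for $z_1<z<z_2$, we have $y_1\le T\le L\le y_2$;
- for $z\ge z_2$, we have $y_2\le L\le T$.

In every case $\tilde h(T(z))\ge\tilde h(L(z))$. Taking expectations finishes the proof. □

**Lemma A.5.** *There is an absolute constant $c_3>0$ with the following property. Let $q(x)=(\|x\|^2-k)/\sqrt k$ on $\mathbb R^k$, and let $P=\mathcal N(\mu,\Sigma)$ satisfy $\|q\|_P\le216$. Then*

$$\Delta(q,P)\ge\frac{c_3}{\sqrt k}\Big(\frac{\operatorname{Tr}\Sigma}k\Big)^3.$$

*Proof.* Under $P$, the variable $q$ is a constant plus $\sum_i\lambda_i(Z_i+\beta_i)^2$. Here the $\lambda_i$ are the positive eigenvalues of $\Sigma/\sqrt k$ and the $Z_i$ are independent standard normals. For $\theta\ge0$,

$$\begin{aligned}-\log\mathbb Ee^{-\theta\lambda(Z+\beta)^2}&=\tfrac12\log(1+2\lambda\theta)+\frac{\lambda\beta^2\theta}{1+2\lambda\theta}\\&=\int_0^\infty(1-e^{-\theta y})\,e^{-y/(2\lambda)}\Big(\frac1{2y}+\frac{\beta^2}{4\lambda}\Big)dy.\end{aligned}$$

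Thus $q-\mathbb E_Pq$ has the law of $Y_1$, where $Y$ is a centred Lévy process without Gaussian part. Its Lévy measure $\nu$ is supported on $(0,\infty)$ and satisfies

$$\nu(dy)\ge\sum_ie^{-y/(2\lambda_i)}\frac{dy}{2y},\qquad\int y^2\,\nu(dy)=\sigma^2:=\operatorname{Var}_Pq.$$

Let $U_t=\mathbb E_Pq+Y_t+\sigma\sqrt{1-t}\,Z$, with $Z$ an independent standard normal. Then $\Delta(q,P)=\mathbb Eh(U_1)-\mathbb Eh(U_0)$. Since $h''$ is bounded, we may differentiate in $t$ using the two generators, which gives

$$\Delta(q,P)=\int_0^1\!\!\int\mathbb E\Big[h(U_t+y)-h(U_t)-yh'(U_t)-\frac{y^2}2h''(U_t)\Big]\nu(dy)\,dt.$$

The bracket is nonnegative because $h'''>0$. When $|U_t|\le432$ and $y\le216$, it is at least $cy^3$ for an absolute constant $c>0$.

Now $\mathbb EU_t^2=\|q\|_P^2$, so $\mathbb P(|U_t|\le432)\ge3/4$. Also $\lambda_i\le\sigma\le216$. Therefore

$$\Delta(q,P)\ge\frac{3c}4\sum_i\int_0^{\lambda_i}\frac{y^2}2\,e^{-1/2}dy=c_3\sum_i\lambda_i^3.$$

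Finally, $\sum_i\lambda_i^3=k^{-3/2}\operatorname{Tr}\Sigma^3\ge k^{-1/2}(\operatorname{Tr}\Sigma/k)^3$. □

*Proof of Proposition 3.4.* We choose an absolute constant $c_2\le1$ below, and then $c_1\le c_2/36$.

*The network.* Set

$$r=c_2s^3,\qquad m=\sqrt k/r,\qquad b=\sqrt{m^2-k},\qquad R(x)=\|(x,b)\|.$$

Take $N$ from Lemma A.3 with $D=k+1$ and $\beta=\varepsilon/(3m)$. Define $f(x)=N(x,b)/16$, which belongs to $\mathcal F_1(k)$. Its width is $O(k^2\varepsilon^{-2}s^{-6})=O(k^2\varepsilon^{-3})$.

The function $g=(2/r)(R-m)$ is convex and $(2/r)$-Lipschitz. With $q$ as in Lemma A.5, the identity $R^2-m^2=\|x\|^2-k$ gives

$$q=g\,\frac{R+m}{2m}=g+\frac{r^2g^2}{4\sqrt k}.\tag{8}$$

In particular $|g|\le2|q|$, and so $\|g\|_\gamma\le2\sqrt2<3$.

Suppose that $Q$ has both errors at most $\varepsilon$ for $f$, and that $M<(20s)^{-k}$. We bound $\sum_jw_j\Delta(g,P_j)$ from both sides.

*Upper estimate.* We have $\|R\|_\gamma=m$ and $\|R\|_Q\le m+\varepsilon\le2m$. By (5), $e_{\rm out}(R,Q)\le16\varepsilon+3\beta m=17\varepsilon$. Thus

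$$e_{\rm out}(g,Q)\le34\varepsilon/r,\qquad W_2(g_\#\gamma,g_\#Q)\le2\varepsilon/r\le1.$$

It follows that $\|g\|_Q\le4$. The mixture $\sum_jw_jG(g,P_j)$ has the same second moment as $g_\#Q$, and is within $36\varepsilon/r$ of it in $W_2$. By (7),

$$\sum_jw_j\Delta(g,P_j)\le288\,\varepsilon/r.\tag{9}$$

*Lower estimate.* We have $M<\frac14(5s)^{-k}$ and $\varepsilon^2\le s^2k/2$. By Lemma A.2, the components with $\operatorname{Tr}\Sigma_j\le s^2k$ have weight less than $1/2$. By Markov's inequality, those with $\|g\|_{P_j}>8$ have weight at most $1/4$. The remaining components have weight at least $1/4$.

Let $P$ be one of them. By (8), $\|q\|_{P,1}\le8+16=24$. Hypercontractivity gives $\|q\|_P\le216$ and $\|q\|_{P,4}\le648$. Since $|q-g|\le r^2q^2/\sqrt k$, we get

$$\|q-g\|_P\le648^2r^2/\sqrt k.$$

By (4) and (7), $|\Delta(g,P)-\Delta(q,P)|\le2(8+216)\|q-g\|_P$. Choose $c_2$ so that $448\cdot648^2c_2^2\le c_3/2$. Lemma A.5 then gives $\Delta(g,P)\ge c_3s^6/(2\sqrt k)$.

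All other components contribute nonnegative terms by Lemma A.4. Hence

$$\sum_jw_j\Delta(g,P_j)\ge\frac{c_3s^6}{8\sqrt k}.$$

Together with (9), this forces $\varepsilon\ge c_2c_3s^9/(2304\sqrt k)$. Choosing $c_1<c_2c_3/2304$ gives a contradiction. □

### A.5. Lower bound for two hidden layers

*Proof of Proposition 3.5.* Put $\tau=8\sqrt\varepsilon$ and $t=2\sqrt{\log(1/\tau)}$, so that $\Phi(-t)\le e^{-t^2/2}=\tau^2$. For $\varepsilon_1$ small enough, we have $t\ge1$, $\tau\le1/224$ and $8\tau t^2\le1$.

*The network.* Take $N$ from Lemma A.3 with $D=d$ and $\beta=\tau^2/(6\sqrt d)$. Define

$$f=\tfrac1{32}\big[\rho(N-\sqrt d)+\rho(\sqrt d-N)\big],\qquad g(x)=\big|\|x\|-\sqrt d\big|.$$

The product of the spectral norms of $f$ is at most $16\cdot\sqrt2\cdot\sqrt2/32=1$, and its widths are as claimed.

Let $Q$ satisfy the two error bounds. The function $x\mapsto\|x\|$ has $L^2(Q)$ norm at most $2\sqrt d$. By (5),

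$$e_{\rm out}(g,Q)\le32\varepsilon+3\beta\sqrt d=\tau^2.$$

*Mass near zero.* By Stirling's bound, the density of $\|X\|$ at $\sqrt d$ is at least $\pi^{-1/2}e^{-1/6}$. Its logarithmic derivative $(d-1)/y-y$ is at least $-2$ on $[\sqrt d,\sqrt d+1]$. The density therefore exceeds $1/16$ on this interval, and $\mathbb P(g(X)\le\tau)\ge\tau/16$.

Couple $g(X)$ optimally with $\tilde Y\sim\sum_jw_jG(g,P_j)$. Then $\mathbb P(|\tilde Y-g(X)|\ge\tau)\le\tau^2$. As $g\ge0$,

$$\mathbb P(\tilde Y\le2\tau)\ge\tau/16-\tau^2,\qquad\mathbb P(\tilde Y\le-\tau)\le\tau^2.\tag{10}$$

*Narrow output components.* Let $Y_j\sim G(g,P_j)=\mathcal N(m_j,\sigma_j^2)$, where $m_j\ge0$. Set

$$J=\{j:\ \sigma_j\le3\tau t,\ m_j\le5\tau t^2\}.$$

We claim that, for $j\notin J$,

$$\mathbb P(Y_j\le2\tau)\le\tau^2+5\,\mathbb P(Y_j\le-\tau).\tag{11}$$

If $\sigma_j\le3\tau t$, then $m_j>5\tau t^2$. Thus $m_j-2\tau>\sigma_jt$, and the left side is at most $\Phi(-t)\le\tau^2$.

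Otherwise, let $u=3\tau/\sigma_j<1/t$. For $z\ge-t$,

$$\phi(z)/\phi(z-u)=e^{-zu+u^2/2}\le e^{3/2}<5.$$

Integrating gives $\Phi(y+u)\le\Phi(-t)+5\Phi(y)$ for all $y$. Taking $y=(-\tau-m_j)/\sigma_j$ proves (11).

Summing (11) with weights $w_j$ and using (10), we find

$$\sum_{j\in J}w_j\ge\tau/16-7\tau^2\ge\tau/32.$$

*Narrow input components.* Let $j\in J$, so that $\|g\|_{P_j}\le m_j+\sigma_j\le8\tau t^2\le1$. The polynomial $q(x)=(\|x\|^2-d)/\sqrt d$ satisfies $|q|\le2g+g^2$. Hence $\|q\|_{P_j,1}\le24\tau t^2$, and hypercontractivity gives $\|q\|_{P_j}\le216\tau t^2$. On the other hand,

$$\operatorname{Var}_{P_j}q=\frac{2\operatorname{Tr}\Sigma_j^2+4\mu_j^\top\Sigma_j\mu_j}d\ge2\Big(\frac{\operatorname{Tr}\Sigma_j}d\Big)^2.$$

Therefore $\operatorname{Tr}\Sigma_j\le s^2d$, where $s^2=160\tau t^2$.

*Counting.* With $p=\tau/32$, we have $ps^2=5\tau^2t^2\ge\varepsilon$. Lemma A.2 applies and yields $M\ge(\tau/64)(5s)^{-d}$. Since $s=O(\varepsilon^{1/4}\sqrt{\log(1/\varepsilon)})$, a small enough $\varepsilon_1$ ensures $5s\le\varepsilon^{1/5}$ and $\tau/64\ge\varepsilon$. For $d\ge10$, we conclude that

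$$M\ge\varepsilon^{1-d/5}\ge\varepsilon^{-d/10}.\qquad\square$$

### A.6. The main result and the worked example

*Proof of Corollary 3.6.* The upper bounds follow from Proposition 3.3. For $\ell=1$, the prefactor is absorbed using

$$d\log\Big(1+\frac1{d\varepsilon^2}\Big)\ge\log(1+\varepsilon^{-2}).\tag{12}$$

For the lower bounds, regard a network on $\mathbb R^k$, with $k\le d$, as a network on $\mathbb R^d$. Projecting a splitting onto the first $k$ coordinates preserves the output error and does not increase the input error. Proposition 3.4 therefore applies in every dimension $d\ge k$.

Let $c_4=c_140^{-9}$ and $\varepsilon\le\min(c_4,\varepsilon_1)$.

- If $d\ge(c_4/\varepsilon)^2$, take $k=\lfloor(c_4/\varepsilon)^2\rfloor$ and $s=1/40$. Then $\log M_1\ge k\log2\ge c\varepsilon^{-2}$, and $\varepsilon^{-2}\ge d\log(1+1/(d\varepsilon^2))$.
- Otherwise $y=c_4/(\varepsilon\sqrt d)>1$. Take $k=d$ and $s=y^{-1/9}/40$. Then
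$$\log M_1\ge d\big(\log2+\tfrac19\log y\big)\ge c\,d\log(1+y^2/c_4^2)=c\,d\log\Big(1+\frac1{d\varepsilon^2}\Big).$$

The networks of Propositions 3.4 and 3.5 are nonnegative. Appending ReLU layers of width one and weight one leaves them unchanged, so they belong to all deeper classes. For $\ell\ge2$ and $d\ge10$, apply Proposition 3.5. For $d<10$, apply the shallow lower bound and (12). □

*Proof of Proposition 4.1.* Couple $X$ optimally with $\hat X\sim Q$, whose component label is $\iota$. Choose unit vectors $\theta_j$ with $\langle\theta_j,\mu_j\rangle=\|\mu_j\|$. Since $f(x)\le\|x\|$,

$$\sum_jw_jf(\mu_j)\le\mathbb E\langle\theta_\iota,\hat X\rangle\le e_{\rm in}(Q)+\mathbb E\max_j\langle\theta_j,X\rangle\le e_{\rm in}(Q)+\sqrt{2\log M}.$$

Moreover, $\mathbb E_Qf\ge\sqrt{2d/\pi}-e_{\rm in}(Q)$ and $\mathbb E_{P_j}\bar f_j=f(\mu_j)$. Hence

$$\sum_jw_j\|f-\bar f_j\|_{P_j}\ge\mathbb E_Qf-\sum_jw_jf(\mu_j)\ge\sqrt{2d/\pi}-\sqrt{2\log M}-2e_{\rm in}(Q).$$

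Add $2e_{\rm in}(Q)$ to both sides and divide by two. Since the sum on the left is nonnegative, the claim follows. □
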